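\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bb{{\bf b}}
\def\RR{{\mathbb R}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\opt{{\rm opt}}
\def\acc{{\rm acc}}

\title{Symmetry Gaps and Algebraic Queries of Nearly Linear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vondr\'ak's symmetry gap theorem turns a small symmetric instance of submodular
maximization into an exponential lower bound in the value oracle model. We ask how
strong the oracle can be made before the theorem fails. Besides value queries, we let
a randomized adaptive algorithm ask for the sign of any real polynomial of degree $d$
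in all $2^n$ values of the objective function.

We prove that beating the symmetry gap of any fixed instance by a constant, on its
refinements, takes $e^{\Omega(n/d)}/(2d)$ such queries. This is superpolynomial
whenever $d=o(n/\log n)$. In particular, the thresholds $1/2$ (no constraint) and
$1-1/e$ (monotone objective, cardinality constraint) survive up to this degree, and
so does the impossibility of a constant factor over matroid bases. The range of
degrees is optimal up to a factor $O(\log n)$: under any known constraint, $n$ queries
of degree $\lceil n/\epsilon\rceil$ give a $(1-\epsilon)$-approximation.

For lower bounds that do not come from symmetry, we show that every $e^{\Omega(n)}$
value-query bound for a loopless down-closed constraint remains superpolynomial for
$d=o(n/\log^2 n)$, with an arbitrarily small constant loss in the ratio. Our main tool
is a distribution of small noise in which algebraic decision trees of high degree
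cannot detect one large coordinate.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ elements. A function $f:2^N\to\RR_+$ is {\em submodular} if
$$ f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\mbox{for all } S,T\subseteq N, $$
and {\em monotone} if adding elements never lowers its value. Given a nonempty family
$\cF\subseteq 2^N$, we wish to find a member of $\cF$ whose value is close to
$\opt(f)=\max_{S\in\cF}f(S)$. Many algorithms for this task \cite{CCPV11} pass through
the {\em multilinear relaxation} $\max\{F(\bx):\bx\in P(\cF)\}$. Here $P(\cF)$ is the
convex hull of the feasible sets, and $F(\bx)$ is the expected value of $f$ on a set
that contains each $i$ independently with probability $x_i$.

When $f$ can only be evaluated one set at a time, several optimal ratios are known.
They include $1-1/e$ for monotone functions under a cardinality constraint
\cite{NWF78,NW78}, and $1/2$ for general functions without a constraint
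\cite{FMV11,BFNS15}. Vondr\'ak \cite{V13} derived both lower bounds, and new ones for
matroid bases, from one principle. If the best symmetric solution of a fixed instance
is worse than the optimum by a factor $\gamma$, then beating $\gamma$ on large
refinements of that instance takes exponentially many value queries.

The proof hides a good solution in an exponentially small part of the table of $f$,
and uses the fact that a query reads just one entry. It is therefore natural to
suspect that the thresholds would disappear if a query could aggregate the entire
table. We show that they persist under very powerful forms of aggregation, and we
locate the point where they disappear up to a logarithmic factor.

\medskip
\noindent{\bf Algebraic queries.}
We regard $f$ as a vector of $2^n$ real numbers.

\begin{definition}
An algorithm of degree $d\ge1$ is a randomized adaptive algorithm that knows $\cF$ and
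accesses $f$ in two ways. A value query returns $f(S)$ for a chosen $S\subseteq N$.
A sign query tells whether $p(f)\ge0$, for a chosen real polynomial $p$ of degree at
most $d$ in the variables $(f(S))_{S\subseteq N}$. The algorithm is an
$\alpha$-approximation if, for every admissible $f$, its output is feasible and has
expected value at least $\alpha\cdot\opt(f)$.
\end{definition}

We count queries in the worst case and charge every algorithm at least one.
Computation is free, and $p$ may have any number of monomials and any coefficients.
One query of degree $1$ compares $F(\bx)$ with $F(\by)$ exactly. Degree $2$ reaches the
variance of $f$ and its Fourier weight on any collection of frequencies. Degree $d$
reaches the first $d$ moments of $f$ under any distribution on sets. By binary search,
a statistic of this kind in a known range can be read to $b$ bits with $b$ queries.

The hard instances of \cite{V13} are easy in this model, already for $d=1$. They form
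a family of $2^{O(n)}$ functions. A generic linear functional takes distinct values on
these functions, so binary search identifies the input with $O(n)$ queries.

\subsection{Our results}

\paragraph{Concrete results}
We begin with what our general theorem says about four standard problems.

\begin{theorem}
\label{thm:concrete}
Fix $\epsilon>0$. For each task below, there is $c>0$ such that for infinitely many
$n$ and all $d\ge1$, an algorithm of degree $d$ needs at least $e^{cn/d}/(2d)$ queries:
\begin{enumerate}
\item[(a)] a $(\frac12+\epsilon)$-approximation without constraints;
\item[(b)] a $(1-\frac1e+\epsilon)$-approximation for monotone functions under a
cardinality constraint;
\item[(c)] a $(\frac8{17}+\epsilon)$-approximation over the independent sets of a
partition matroid;
\item[(d)] an $\epsilon$-approximation over the bases of a partition matroid.
\end{enumerate}
In contrast, for every constraint there is a deterministic $(1-\epsilon)$-approximation
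that makes at most $n$ sign queries of degree $\lceil n/\epsilon\rceil$.
\end{theorem}

Thus, for any target ratio below $1$ in (a)--(d), the least degree at which
polynomially many queries suffice lies between $\Omega(n/\log n)$ and $O(n)$. We do not
know how to remove the logarithm, and we do not claim that $e^{cn/d}$ is the exact
trade-off at smaller degrees.

\medskip
\noindent{\bf General hardness.}
We need two notions from \cite{V13}. Let $\cG$ be a group of permutations of a set $X$.
An instance $(f,\cF)$ on $X$ is {\em invariant} if every $\sigma\in\cG$ preserves both
$f$ and $\cF$. Let $\bar\bx$ be the vector obtained by averaging $\bx$ over each orbit.
Put $OPT=\max_{\bx\in P(\cF)}F(\bx)$, which we assume to be positive. The
{\em symmetry gap} is
$$ \gamma=\max_{\bx\in P(\cF)}F(\bar\bx)\,/\,OPT. $$
For $S\subseteq[m]\times X$, define $\by(S)\in[0,1]^X$ by
$y_j(S)=\frac1m|\{i:(i,j)\in S\}|$. The $m$-th {\em refinement} of $\cF$ is
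$\cF_m=\{S:\by(S)\in P(\cF)\}$. Its ground set has $n=m|X|$ elements.

\begin{theorem}
\label{thm:main}
Let $(f,\cF)$ be an invariant instance with symmetry gap $\gamma$, where $f$ is
nonnegative and submodular, and let $\gamma<\alpha\le1$. There is $c>0$ such that the
following holds for all large $m$ and all $d\ge1$. Any $\alpha$-approximation of degree
$d$ for nonnegative submodular functions subject to $\cF_m$ makes at least
$e^{cn/d}/(2d)$ queries. The same bound holds for the multilinear relaxation over
$P(\cF_m)$. If $f$ is monotone, both bounds hold for monotone objectives.
\end{theorem}

The case $d=1$ already contains Theorems 1.8 and 1.9 of \cite{V13}. Those theorems
assume {\em strong} symmetry, a hypothesis added in an erratum because membership
queries to a randomly relabeled constraint can leak the labeling. We can drop it,
since we relabel only the objective. Feldman and Kuhnle \cite[Section 4.1]{FK26} made
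the corresponding observation for a different, ``parallel'' notion of refinement.

At the price of another logarithm, the origin of a lower bound does not matter.
Call $\cF$ {\em separating} if $n\ge2$ and, for all $i\ne j$, some feasible set contains
$i$ but not $j$. Down-closed families containing all singletons are separating. So are
the bases of a matroid without loops and coloops.

\begin{theorem}
\label{thm:transfer}
Let $\cF$ be separating and $0<\epsilon<\alpha\le1$. Suppose that maximizing a
nonnegative (optionally monotone) submodular function subject to $\cF$ has an
$\alpha$-approximation of degree $d$ with $Q$ queries. Then the same problem has a
randomized $(\alpha-\epsilon)$-approximation that makes only value queries, at most
$(Qdn/\epsilon)^{O(d\log(n/\epsilon))}$ of them.
\end{theorem}

This is a statement about queries; the resulting algorithm need not be efficient.

\medskip
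\noindent{\bf Earlier work.}
Symmetry gaps gave the bounds $0.478$ \cite{OV11} and $8/17$ \cite{FK26} for matroid
constraints, and Aggarwal and Lu \cite{AL26} lowered the latter slightly. Chen, Gao,
Lin, Sun and Zhang \cite{CGLSZ} recently characterized the optimal ratio $\chi$ for
this problem. The method has also been carried to other kinds of access: succinctly
encoded objectives \cite{DV12}, exact values and gradients of continuous objectives
\cite{AL26,CGLSZ}, and, for the thresholds $1/2$ and $1-1/e$, quantum value queries
\cite{JSYYZZ}. We know of no earlier lower bound for submodular maximization against
adaptive sign queries of high degree.

Our key lemma concerns the detection of one large coordinate among many small ones.
For $d=1$, this is close to the $\ell_\infty$ estimation problem of two-party
communication \cite{SS02,BJKS04}. For larger $d$ we use the observation of H{\aa}stad
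and Goldmann \cite{HG91} that polynomials of degree $d$ can be evaluated by $d+1$
number-on-forehead players. The closest work there is Sherstov's lower bound for set
disjointness \cite{S16} (see also \cite{RY15}), whose inductive argument we adapt.
Disjointness, however, only hides a coordinate of height $d+1$ among coordinates of
height up to $d$. We need the other coordinates to be smaller by an arbitrary constant
factor. The new ingredient is a version of the argument that loses only a polynomial
factor each time it is applied, so that it can be iterated $\Theta(d)$ times.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:applications} derives the concrete lower bounds.
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:algorithm} gives
the algorithm of Theorem~\ref{thm:concrete}, and Section~\ref{sec:transfer} proves
Theorem~\ref{thm:transfer}. We write $\log$ for the logarithm to base $2$.

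\section{Hardness against algebraic queries: applications}
\label{sec:applications}

Each part of Theorem~\ref{thm:concrete} follows by inserting a known instance into
Theorem~\ref{thm:main}. The instances for (a), (b) and (d) are those of
\cite[Section 2]{V13}. In (b)--(d), $r$ is a constant chosen large in terms of
$\epsilon$.

\medskip
\noindent{\bf No constraint.}
The cut function of a single edge has symmetry gap $1/2$, and every set is feasible in
its refinements. This gives (a).

\medskip
\noindent{\bf A cardinality constraint.}
On $r$ elements, maximizing $\min\{|S|,1\}$ subject to $|S|\le1$ has symmetry gap
$1-(1-1/r)^r$. The refined constraint is $|S|\le m$. This gives (b).

\medskip
\noindent{\bf Independent sets of a matroid.}
Feldman and Kuhnle \cite[Corollary 3.4]{FK26} give an instance with symmetry gap at most
$8/17+1/r$ whose refinements are partition matroids. This gives (c).

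The optimal constant $\chi$ is defined in \cite{CGLSZ} without a group, so for it we use
Theorem~\ref{thm:transfer}. By \cite{CGLSZ}, every fixed ratio above $\chi$ takes
$e^{\Omega(n)}$ value queries on certain known, loopless partition matroids. An
algorithm of degree $d$ with such a ratio must therefore satisfy
$d\log n\cdot\log(Qdn)=\Omega(n)$. Hence $Q$ is superpolynomial for $d=o(n/\log^2n)$.
The same calculation applies to any $e^{\Omega(n)}$ bound for separating constraints.

\medskip
\noindent{\bf Bases of a matroid.}
Take the directed cut function of $r$ disjoint arcs, and require a solution to contain
one tail and $r-1$ heads. The symmetry gap is $1/r$, and each refinement is the family
of bases of a partition matroid. This gives (d).

\section{Hardness against algebraic queries: proof}
\label{sec:proof}

\paragraph{The plan}
The construction of \cite{V13} provides a reference function $g$ and many functions
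$f_1,\ldots,f_L$. Each $f_l$ has a much better optimum than $g$, but differs from $g$
on few sets. We superimpose all of them, giving $f_l-g$ a coefficient $z_l$. One
coefficient equals $1$ and the others are small and random. The result is submodular
after a minor correction, and a good solution points to the large coefficient. Since
the objective is affine in $\bz$, a sign query to it is a sign query to $\bz$ of the
same degree. It remains to show that such queries cannot detect the large coefficient.

\medskip

A {\em $(Q,d)$-test} on $\RR^L$ is a randomized decision tree of depth at most $Q$ that
accepts or rejects $\bz$. Each of its nodes asks whether a real polynomial of degree at
most $d$ is nonnegative at $\bz$. For a distribution $\nu$ on $\RR$, let $\acc(\nu)$ be
the acceptance probability when the coordinates of $\bz$ are independent with law $\nu$.
Let $\acc^*(\nu)$ be the acceptance probability when, in addition, one uniformly random
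coordinate is overwritten by $1$.

\begin{lemma}
\label{lem:needle}
There is an absolute constant $C$ with the following property. For all integers
$Q,d,J\ge1$ and all $\delta\in(0,\frac12]$, there is a distribution $\nu$ on $d+2$
points of $[0,2^{-J}]$ such that, whenever $L\ge(QdJ/\delta)^{CdJ}$, every $(Q,d)$-test
on $\RR^L$ satisfies $|\acc^*(\nu)-\acc(\nu)|\le\delta$.
\end{lemma}

We first deduce Theorem~\ref{thm:main} from this lemma, and then prove the lemma.

Let $\cS$ be the class of nonnegative submodular functions on $N$, or the class of those
that are also monotone. Let $\cP$ be the set of allowed outputs, either
$\{\one_S:S\in\cF\}$ or $P(\cF)$. The value of an output $\bx$ is $F(\bx)$. Throughout,
a capital letter denotes the multilinear extension of the corresponding set function.

\begin{definition}
A $(\rho,\Delta)$-family for the ratio $\alpha\in(0,1]$ consists of a function $g\in\cS$
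and a finitely supported random function $f_\omega\in\cS$, all with values in $[0,1]$,
such that
\begin{enumerate}
\item $\Pr[f_\omega(S)\ne g(S)]\le\rho$ for every $S\subseteq N$;
\item $\alpha\,\E[\opt(f_\omega)]\ge\max_{\bx\in\cP}G(\bx)+\Delta$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:family}
Suppose there is a $(\rho,\Delta)$-family for $\alpha$, with $0<\rho\le\frac12$ and
$\Delta>0$. Let
$$ B=\left\lceil\frac{2(n+\log(8/\Delta))}{\log(1/\rho)}\right\rceil. $$
If an $\alpha$-approximation of degree $d$ for the class $\cS$, with outputs in $\cP$,
makes $Q$ queries, then
$$ \log(1/\rho)=O\big(d\,\log(2B/\Delta)\,\log(2QdB/\Delta)\big). $$
\end{lemma}

\begin{proof}
We may assume that, whatever answers it receives, the algorithm stops within $Q$
queries and outputs a point of $\cP$.

Let $L=\lfloor\rho^{-1/2}\rfloor$. Draw independent copies $f_1,\ldots,f_L$ of
$f_\omega$, and put $h_l=f_l-g$. Call the sample {\em good} if for each $S$ at most $B$
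of the numbers $h_l(S)$ are nonzero. By a union bound, the sample is bad with
probability at most $2^n(L\rho)^B\le2^n\rho^{B/2}\le\Delta/8$.

Set $J=\lceil\log(40B/\Delta)\rceil$ and $\theta=2^{-J}$. For $\bz\in\RR^L$ define
$$ f_\bz=(1+4B\theta)\,g+\sum_{l=1}^Lz_lh_l. $$
Suppose that the sample is good, that $z_{l^*}=1$, and that all other coordinates of
$\bz$ lie in $[0,\theta]$. We claim that $f_\bz\in\cS$. The class $\cS$ is defined by
homogeneous linear inequalities, each involving at most four sets. Fix one of them, and
let $I$ consist of the indices $l$ for which $h_l$ is nonzero on one of its sets. Then
$|I|\le4B$, and on these sets
$$ f_\bz=\Big(1+4B\theta-\sum_{l\in I}z_l\Big)g+\sum_{l\in I}z_lf_l. $$
All coefficients on the right are nonnegative, so the inequality holds. This proves
the claim. Moreover,
\begin{equation}
\label{eq:close}
|f_\bz(S)-f_{l^*}(S)|\le5B\theta\le\Delta/8\qquad\mbox{for all }S.
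\end{equation}

Let $Q'=QB(d+2)+\lceil4B/\Delta\rceil$, and take $\nu$ from Lemma~\ref{lem:needle} with
parameters $Q',d,J$ and $\delta=\Delta/8$. Independently of the sample, draw $\bz$ from
$\nu^L$ and overwrite a random coordinate $l^*$ by $1$. Let $\bx$ be the output of the
algorithm on $f_\bz$. For good samples we use the approximation guarantee, and apply
(\ref{eq:close}) to the output and to the optimum. Bad samples cost at most $\Delta/8$
in expectation. As $f_{l^*}$ is distributed like $f_\omega$, we get
$$ \E[F_{l^*}(\bx)]\ge\alpha\,\E[\opt(f_\omega)]-3\Delta/8,
 \qquad\mbox{and so}\qquad \E[H_{l^*}(\bx)]\ge5\Delta/8. $$
Since $H_{l^*}\le1$, the event $H_{l^*}(\bx)\ge\Delta/4$ has probability at least
$3\Delta/8$. We can therefore fix a good sample for which its conditional probability
is at least $\Delta/4$. For this sample $\sum_l|H_l(\bx)|\le B$ at every $\bx$. Hence
at most $4B/\Delta$ indices satisfy $H_l(\bx)\ge\Delta/4$; call them {\em candidates}.

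Consider the test that simulates the algorithm on $f_\bz$, asks whether $z_l\ge1$ for
each candidate $l$, and accepts if one answer is positive. A sign query to $f_\bz$ is
one query of degree at most $d$ to $\bz$. A value query depends on at most $B$
coordinates of $\bz$. Each of these is $1$ or one of the $d+2$ points in the support of
$\nu$, so the test can read it with $d+2$ comparisons. Thus we have a $(Q',d)$-test with
$\acc^*(\nu)\ge\Delta/4$ and $\acc(\nu)=0$. Lemma~\ref{lem:needle} forces
$L<(8Q'dJ/\Delta)^{CdJ}$, and taking logarithms gives the result.
\end{proof}

From \cite{V13} we use only the following smoothing statement.

\begin{lemma}[{\cite[Lemmas 3.1 and 3.2]{V13}}]
\label{lem:smooth}
Let $f:2^X\to\RR_+$ be submodular and invariant under $\cG$, and let $\epsilon>0$. There
are $\delta_0>0$ and $\hat F:[0,1]^X\to\RR_+$ such that $|\hat F-F|\le\epsilon$
everywhere, and $\hat F(\bx)=\hat F(\bar\bx)$ whenever $\|\bx-\bar\bx\|^2\le\delta_0$.
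For every $m$, the functions $S\mapsto\hat F(\by(S))$ and $S\mapsto\hat F(\bar\by(S))$
on subsets of $[m]\times X$ are submodular. They are monotone if $f$ is.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to treat algorithms with outputs in $\cP=P(\cF_m)$. Apply
Lemma~\ref{lem:smooth} with $\epsilon=(\alpha-\gamma)OPT/8$. For a uniformly random
$\omega=(\sigma_1,\ldots,\sigma_m)\in\cG^m$, let
$S^\omega=\{(i,j):(i,\sigma_i(j))\in S\}$, and put
$$ f_\omega(S)=\hat F(\by(S^\omega)),\qquad g(S)=\hat F(\bar\by(S)). $$
These functions belong to $\cS$. The constraint $\cF_m$ does not depend on $\omega$.

Fix $S$. Both the orbit average and the expectation of $\by(S^\omega)$ equal
$\bar\by(S)$. Each coordinate of $\by(S^\omega)$ is an average of $m$ independent
indicators. By Hoeffding's inequality,
$$ \Pr[f_\omega(S)\ne g(S)]\le2|X|e^{-2m\delta_0/|X|}. $$

For large $m$, continuity of $F$ gives sets $C_1,\ldots,C_m\in\cF$ with
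$F(\frac1m\sum_i\one_{C_i})\ge OPT-\epsilon$. Let
$O=\{(i,\sigma_i(j)):i\in[m],\,j\in C_i\}$. By invariance,
$\by(O)=\frac1m\sum_i\one_{\sigma_i(C_i)}$ lies in $P(\cF)$, so $O\in\cF_m$. Also
$\by(O^\omega)=\frac1m\sum_i\one_{C_i}$. Hence $\opt(f_\omega)\ge OPT-2\epsilon$ for
every $\omega$.

Next let $\bx\in P(\cF_m)$, and let $T$ be its independent rounding. The mean of
$\by(T)$ lies in $P(\cF)$, and each coordinate has variance at most $1/m$. Since $F$ is
a fixed Lipschitz function, for large $m$ we have, uniformly in $\bx$,
$$ G(\bx)\le\E[F(\bar\by(T))]+\epsilon\le\gamma\,OPT+2\epsilon. $$

The gap $\alpha(OPT-2\epsilon)-(\gamma\,OPT+2\epsilon)$ is at least $4\epsilon$.
Dividing all functions by $\max f+\epsilon$, we obtain a $(\rho,\Delta)$-family with
$\rho=e^{-\Omega(n)}$ and $\Delta=\Omega(1)$. In Lemma~\ref{lem:family} we then have
$B=O(1)$, and its conclusion reads $n=O(d\log(2Qd))$, as required.
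\end{proof}

The rest of this section proves Lemma~\ref{lem:needle}. Put $k=d+1$. We will show that a
test hardly notices when a little mass is added to $\nu$ at a new point, provided that
the first $d$ moments are preserved and the $k$ preceding points of an arithmetic
progression carry enough mass. Repeating this step moves some mass all the way to $1$.
Once many coordinates equal $1$, a further one is statistically invisible.

\paragraph{The pointer gadget}
A {\em block} is a complete $\ell$-ary tree of depth $k-1$ carrying the following data.
Every internal vertex points to one of its children, and every leaf is labeled by a bit.
The {\em output} of the block is the label reached by following the pointers from the
root. This is the tree pointer jumping function (see \cite{VW09}).

We take $t$ blocks, with outputs $\bb=(b_1,\ldots,b_t)$. For $j<k$, let $Y_j$ list the
pointers of all vertices at depth $j-1$ in all blocks. Let $Y_k$ list all labels, and let
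$Y=(Y_1,\ldots,Y_k)$. A {\em cylinder product} is a function $\Gamma_1\cdots\Gamma_k$ of
$Y$, where each $\Gamma_j$ is complex-valued, satisfies $|\Gamma_j|\le1$, and does not
depend on $Y_j$. For a function $\Phi$ of $Y$, let $\|\Phi\|$ be the least sum of
absolute values of the coefficients in an expansion of $\Phi$ into cylinder products.
This is a norm, and $\|\Phi\Phi'\|\le\|\Phi\|\,\|\Phi'\|$.

The next bound uses the Cauchy--Schwarz method of \cite{BNS92}. As in Sherstov's
argument \cite{S16}, each squaring is paid for by doubling the number of blocks. It is
essential for us that the resulting bound depends only polynomially on $k$.

\begin{lemma}
\label{lem:gadget}
For uniformly random $Y$, every cylinder product $\Gamma$ and every $I\subseteq[t]$,
$$ \Big|\E\big[\Gamma\cdot(-1)^{\sum_{i\in I}b_i}\big]\Big|
 \le\Big(\frac{k-1}{\ell}\Big)^{|I|/2}. $$
\end{lemma}

\begin{proof}
By fixing the blocks outside $I$, we may assume $I=[t]$. We use induction on $k\ge1$,
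for all $t\ge0$ at once, with $0^0=1$. If $k=1$, each block is a single random bit and
$\Gamma$ is constant, so the bound holds.

Let $k\ge2$, and let $Y_1'$ be an independent copy of $Y_1$. A prime will indicate that
$Y_1$ has been replaced by $Y_1'$. Since $\Gamma_1$ does not depend on $Y_1$, the
Cauchy--Schwarz inequality bounds the square of the left-hand side by
$$ \E_{Y_1,Y_1'}\ \E_{Y_2,\ldots,Y_k}
 \Big[\prod_{j=2}^k\Gamma_j\overline{\Gamma_j'}\cdot(-1)^{\sum_i(b_i+b_i')}\Big]. $$
Fix $Y_1$ and $Y_1'$, and suppose that the two root pointers differ in $r$ blocks. In
the remaining blocks $b_i=b_i'$. In these $r$ blocks, $b_i$ and $b_i'$ are the outputs of
two disjoint subtrees. Fix all data outside these $2r$ subtrees. What remains is an
instance of the lemma with $k-1$ in place of $k$ and with $2r$ blocks. So the inner
expectation has absolute value at most $((k-2)/\ell)^r$. The root pointers agree with
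probability $1/\ell$, independently in each block. Hence the whole expression is at most
$(\frac1\ell+\frac{k-2}\ell)^t$.
\end{proof}

We now bound the norm of a decision tree. The treatment of large coefficients follows
Nisan's protocol for threshold gates \cite{N93}.

\begin{lemma}
\label{lem:norm}
Consider $W\ge1$ Boolean variables, each a function of a single $Y_j$.
\begin{enumerate}
\item If $p$ is a polynomial of degree less than $k$ in these variables with integer
coefficients, then $\|\one[p=0]\|\le1$.
\item The acceptance probability of a $(Q,k-1)$-test on these variables has norm at most
$(2W)^{O(kQ)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a function {\em split} if it has the form $u_1+\cdots+u_k$, where $u_j$ is
integer-valued and does not depend on $Y_j$. If $s$ is split and the integer $K$ exceeds
$\max|s|$, then
$$ \one[s=0]=\frac1K\sum_{r=0}^{K-1}e^{2\pi\sqrt{-1}\,rs/K} $$
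is an average of cylinder products. A monomial of degree less than $k$ misses some
$Y_j$, so an integer polynomial of such degree is split. This proves the first part.

Now let $p$ be a real polynomial of degree less than $k$. The predicate $p\ge0$ is a
linear threshold function of at most $V=(2W)^k$ monomials. Every threshold function of
$V$ bits can be realized with integer weights of size $2^{O(V\log V)}$ \cite{MTT61}.
Hence $p\ge0$ is equivalent to $u_1+\cdots+u_k\ge0$, where the sum is split,
$|u_j|<2^\beta$, and $\beta=O(V\log V)$ is an integer. The functions
$s_i=\sum_j\lfloor u_j/2^i\rfloor$ are split, and they satisfy
$$ |s_\beta|\le k,\qquad 2s_{i+1}\le s_i\le2s_{i+1}+k. $$
In particular, $s_{i+1}>k$ implies $s_i>k$, and $s_{i+1}<-k$ implies $s_i<-k$. Therefore
$$ \one[s_0\ge0]=\one[0\le s_0\le k]
 +\sum_{i=0}^{\beta-1}\one[\,|s_{i+1}|\le k\,]\cdot\one[k<s_i\le3k]. $$
Each indicator on the right is a sum of $O(k)$ equality indicators of norm at most $1$.
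So $\one[p\ge0]$ and its complement have norm $O(k^2\beta)=(2W)^{O(k)}$. A deterministic
test is a sum of at most $2^Q$ products, each of at most $Q$ such indicators. A
randomized test is an average of deterministic ones.
\end{proof}

\paragraph{One step}
For $a\in\RR$ and $u>0$, let $D_{a,u}$ be the signed measure with mass
$(-1)^{k-i}{k\choose i}$ at $a+iu$, for $i=0,\ldots,k$. It is a $k$-th finite
difference, so it annihilates all polynomials of degree less than $k$.

\begin{lemma}
\label{lem:step}
For $Q\ge1$, $k\ge2$ and $\eta\in(0,\frac12]$, there is $R$ with
$2k\le R\le(Qk/\eta)^{O(1)}$ such that the following holds. Let $\lambda>0$, and let
$\nu$ be a finitely supported distribution with
$$ \nu(a+iu)\ge\lambda R^{k-i}\qquad\mbox{for }i=0,\ldots,k-1. $$
Then $\nu+\lambda D_{a,u}$ is a distribution. For every $L$, every $(Q,k-1)$-test on
$\RR^L$ satisfies
$$ |\acc(\nu+\lambda D_{a,u})-\acc(\nu)|\le\eta. $$
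\end{lemma}

\begin{proof}
Write $D=D_{a,u}$. We use $t$ blocks of arity $\ell=16kt^2$, with $t$ chosen at the end,
and we set $R=2tk\ell$. There are $M=t\ell^{k-1}$ leaves. To each leaf $v$ we attach $k$
bits. For $j<k$, bit $j$ tells whether the $j$-th edge on the path from the root to $v$
is a pointer. Bit $k$ is the label of $v$. Thus bit $j$ is a function of $Y_j$. Let $w_v$
be the sum of the $k$ bits, and let $\kappa$ be the measure that places one unit at
$a+uw_v$ for each leaf $v$.

A leaf has $w_v=k$ exactly when the pointers lead to it and its label is $1$. So
$\kappa(a+ku)=|\bb|$, the number of blocks with output $1$. The signed measure
$$ \kappa_0=\kappa-|\bb|\,D $$
is therefore supported on the $k$ points $a,\ldots,a+(k-1)u$, and it has total mass $M$.
We need two facts about it.

First, $\kappa_0$ and $\kappa$ have the same moments of order less than $k$. Since
Vandermonde matrices are invertible, $\kappa_0$ determines and is determined by the sums
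$\sum_vw_v^e$ for $1\le e<k$. These are integer polynomials of degree less than $k$ in
the bits, with values in $[0,Mk^k]$. Hence $\kappa_0$ takes at most $(Mk^k+1)^k$ values
$\mu$, and $\|\one[\kappa_0=\mu]\|\le1$ for each of them by Lemma~\ref{lem:norm}.

Second, within one block, at most $\ell^j$ leaves have their zero bits exactly in a
prescribed set of $j$ positions, because the path must follow the pointer at every other
level. Thus for $1\le j\le k$,
$$ |\kappa_0(a+(k-j)u)|\le t{k\choose j}\ell^j+t{k\choose j}\le R^j. $$
By hypothesis, $\nu-\lambda\kappa_0$ is then a nonnegative measure. Its total mass is
$1-\lambda M$, so in particular $\lambda M\le1$.

Given $Y$, generate the coordinates of $\bz$ independently as follows. With probability
$\lambda M$, pick a uniformly random leaf $v$ and use $a+uw_v$. Otherwise, draw a number
from the normalization of $\nu-\lambda\kappa_0$. Each coordinate has the law
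$$ \lambda\kappa+\nu-\lambda\kappa_0=\nu+\lambda|\bb|D. $$
So $\nu+\lambda sD$ is a distribution for each $s=0,\ldots,t$. Writing
$A(s)=\acc(\nu+\lambda sD)$, we see that the test accepts with probability
$\Phi(Y)=A(|\bb|)$.

The law of the random leaves and numbers depends on $Y$ only through $\kappa_0$. Once they
are fixed, every coordinate of $\bz$ is an affine function of the $kM$ bits. Consequently
$\Phi=\sum_\mu\one[\kappa_0=\mu]\,\Phi_\mu$, where each $\Phi_\mu$ is the acceptance
probability of a $(Q,k-1)$-test on those bits. Lemma~\ref{lem:norm} gives
$$ \|\Phi\|\le(Mk^k+1)^k(2kM)^{O(kQ)}\le2^q,\qquad q=O(Qk^2\log(kt)). $$
Note that this bound does not involve $L$.

For uniform $Y$, the vector $\bb$ is uniform on $\{0,1\}^t$. By Lemma~\ref{lem:gadget},
the Fourier coefficient of $\bb\mapsto A(|\bb|)$ at $I$ has absolute value at most
$2^q(4t)^{-|I|}$. Let $r=\lceil q+\log(4/\eta)\rceil$. Deleting all coefficients with
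$|I|>r$ changes each value by at most
$$ 2^q\sum_{j>r}t^j(4t)^{-j}\le\eta/4. $$
The truncated function is symmetric, so it equals $U(|\bb|)$ for a real univariate
polynomial $U$ of degree at most $r$. We have $|U(s)-A(s)|\le\eta/4$, and hence
$|U(s)|\le2$, for $s=0,\ldots,t$.

We finish as in Nisan and Szegedy \cite{NS94}. Let $\xi=\max_{[0,t]}|U'|$. Then
$|U|\le2+\xi/2$ on $[0,t]$, and Markov's inequality for polynomials gives
$\xi\le\frac{2r^2}t(2+\xi/2)$. If $t\ge16r^2/\eta$, it follows that
$\xi\le8r^2/t\le\eta/2$, and so $|A(1)-A(0)|\le\eta$. Since
$r=O(Qk^2\log(kt)+\log(1/\eta))$, the condition holds for
$t=\lceil(Qk/\eta)^{C_0}\rceil$ with a large absolute constant $C_0$. Then
$R=32k^2t^3$ is as claimed.
\end{proof}

\paragraph{Iterating the step}
One step needs mass $\lambda R^k$ at the far end of its progression. However, a single
geometric sequence of masses meets the needs of all steps together. Each further step
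therefore costs a factor $2R$, rather than $R^k$.

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Let $k=d+1$ and $\eta=\delta/(4kJ)$, and take $R$ from Lemma~\ref{lem:step}. Put
$u_j=2^{j-1-J}/k$ for $j=1,\ldots,J$. We define points $v_0<v_1<\cdots<v_K$, where
$K=k(J+1)$. The list begins with $0,u_1,\ldots,ku_1$. For $j=1,\ldots,J$ in turn, it
continues with $(k+1)u_j,\ldots,2ku_j$. Thus $v_k=2^{-J}$ and $v_K=1$.

By induction on $j$, all of $0,u_j,\ldots,2ku_j$ are in the list. So every $v_s$ with
$s>k$ is the last term of a $(k+1)$-term arithmetic progression of listed points. Let
$D_s$ be the finite difference on this progression. The term that comes $i$ places before
$v_s$ in the progression has index at most $s-i$, and its coefficient in $D_s$ has
absolute value at most $k^i$.

Put $\lambda_s=\frac12(2R)^{-s}$. Let $\nu=\nu_k$ have mass $\lambda_s$ at $v_s$ for
$1\le s\le k$. It places the remaining mass, which is at least $\lambda_0$, at $v_0$. For
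$k<s\le K$ define
$$ \nu_s=\nu_{s-1}+\lambda_sD_s. $$
When a point $v_r$ first appears, it has mass at least $\lambda_r$. Later steps change
this mass by at most $\sum_{s>r}\lambda_sk^{s-r}\le\lambda_r/3$ in total, because
$R\ge2k$. Hence $\nu_s(v_r)\ge\lambda_r/2$ for all $r\le s$. In particular, for $i\ge1$,
the term $i$ places before $v_s$ has $\nu_{s-1}$-mass at least
$\lambda_{s-i}/2\ge\lambda_sR^i$.

Lemma~\ref{lem:step} thus applies to each of the $kJ$ steps, and
$|\acc(\nu)-\acc(\nu_K)|\le\delta/4$. Overwriting a random coordinate by $1$ and then
running the test is again a $(Q,d)$-test. So also
$|\acc^*(\nu)-\acc^*(\nu_K)|\le\delta/4$.

Finally, $\nu_K(1)=\lambda_K$. With respect to $\nu_K^L$, the overwritten vector has
density $|\{l:z_l=1\}|/(L\lambda_K)$. This density has mean $1$ and variance at most
$1/(L\lambda_K)$. The total variation distance between the two laws is therefore at most
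$\frac12(L\lambda_K)^{-1/2}$. This is at most $\delta/2$ as soon as
$$ L\ge2\delta^{-2}(2R)^{k(J+1)}, $$
and the right-hand side is $(QdJ/\delta)^{O(dJ)}$. Adding the three errors proves the
lemma.
\end{proof}

\section{An algorithm of linear degree}
\label{sec:algorithm}

The upper bound in Theorem~\ref{thm:concrete} rests on the usual comparison between the
$\ell_d$ and $\ell_\infty$ norms.

\medskip
\noindent{\bf Halving with degree $d$}
\begin{enumerate}
\item Start with ${\cal A}=\cF$.
\item While $|{\cal A}|>1$, split $\cal A$ into parts ${\cal A}_0$ and ${\cal A}_1$ whose
sizes differ by at most one. Ask whether
$\sum_{S\in{\cal A}_0}f(S)^d-\sum_{S\in{\cal A}_1}f(S)^d\ge0$. Replace $\cal A$ by
${\cal A}_0$ if so, and by ${\cal A}_1$ otherwise.
\item Return the remaining set.
\end{enumerate}

There are at most $n$ rounds, and each keeps at least half of
$\sum_{S\in{\cal A}}f(S)^d$. The output $S$ thus satisfies $f(S)^d\ge2^{-n}\opt(f)^d$.
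For $d=\lceil n/\epsilon\rceil$ the ratio is at least $2^{-\epsilon}\ge1-\epsilon$. This
completes the proof of Theorem~\ref{thm:concrete}.

\section{Hardness without symmetry}
\label{sec:transfer}

To prove Theorem~\ref{thm:transfer}, we extract a $(\rho,\Delta)$-family from an
arbitrary value-query lower bound. The argument comes from bandit theory. It combines the
information-gain analysis of Russo and Van Roy \cite{RV16} with minimax duality, as in
\cite{BDKP15}, and with convexity of the class of objectives, as in \cite{FRSS22}. In this
section the outputs are feasible sets.

\begin{lemma}
\label{lem:extract}
Let $\alpha,\beta\in(0,1]$ and let $T\ge1$ be an integer. Suppose that no randomized
algorithm with $T$ value queries achieves expected value at least
$\alpha\,\opt(f)-\beta$ for all $[0,1]$-valued $f\in\cS$. Then there is a
$(\rho,\beta/5)$-family for $\alpha$ with $\rho=3200n^5/(\beta^3T)$.
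\end{lemma}

\begin{proof}
Consider deterministic strategies with at most $T$ queries, in which a query $S$ returns
only a fresh random bit of mean $f(S)$. There are finitely many of them, and any mixture
can be simulated with value queries. The loss $\alpha\,\opt(f)-\E[f(\mbox{output})]$ is
continuous in $f$, which ranges over a compact set. By the minimax theorem and
Carath\'eodory's theorem, there is a finitely supported random $f$ against which every
strategy has expected loss more than $\beta$. Let $O$ be an optimal set for $f$, chosen by
a fixed rule.

For a history $\tau$ of queries and answers, define
$$ g=\E[f\mid\tau],\qquad f_o=\E[f\mid\tau,\,O=o],\qquad
 v(\tau)=\max_S\E\big[(f_O(S)-g(S))^2\mid\tau\big]. $$
The functions $g$ and $f_o$ lie in $\cS$ by convexity. Consider the strategy that always
queries a set attaining this maximum, and let $\tau_s$ be its history after $s$ queries.
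By Pinsker's inequality, conditioned on $\tau$, the mutual information between the next
answer and $O$ is at least $2v(\tau)$ nats. The entropy of $O$ is at most $n$. By the
chain rule, there is $s<T$ with $\E[v(\tau_s)]\le n/T$.

Stop after $s$ queries and return a feasible maximizer of $g$. The conditional loss is
$\Lambda(\tau)=\alpha\,\E[f_O(O)\mid\tau]-\opt(g)\le1$, and its mean exceeds $\beta$.
Hence some history satisfies $\Lambda(\tau)-\frac{\beta T}{2n}v(\tau)>\beta/2$. Fix this
history. It has $\Lambda(\tau)>\beta/2$ and $v(\tau)\le2n/(\beta T)$.

It remains to turn small variance into exact agreement. Let $\eta=\beta/(40n^2)$. Set
$f_o'(S)=g(S)$ if $|f_o(S)-g(S)|\le\eta$, and $f_o'(S)=f_o(S)$ otherwise. By Chebyshev's
inequality, $\Pr[f_O'(S)\ne g(S)\mid\tau]\le v(\tau)/\eta^2\le\rho$.

As in \cite{V13}, a concave quadratic term repairs submodularity. The function
$\psi(S)=1+|S|(2n-|S|)$ has values in $[1,2n^2]$, marginal values at least $1$, and
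second differences $-2$. Since $|f_o'-f_o|\le\eta$, the function $f_o'+2\eta\psi$ belongs
to $\cS$ and dominates $f_o$. Also $2\eta\psi\le\beta/10$. The functions
$(g+2\eta\psi)/2$ and $(f_O'+2\eta\psi)/2$ therefore take values in $[0,1]$, and they form
a family with gap at least $(\beta/2-\beta/10)/2=\beta/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\beta=\epsilon/n^2$ and
$T=\lceil(Qdn/\epsilon)^{C_1d\log(n/\epsilon)}\rceil$, where $C_1$ is a large absolute
constant. If the hypothesis of Lemma~\ref{lem:extract} held, we would obtain a
$(\rho,\beta/5)$-family with $\rho=(n/\epsilon)^{O(1)}/T\le\frac12$. In
Lemma~\ref{lem:family} we would have $B=O(n+\log(1/\beta))$, and hence
$$ \log(1/\rho)=O\big(d\log(n/\epsilon)\log(Qdn/\epsilon)\big). $$
This contradicts the choice of $T$. So there is an algorithm with $T$ value queries that
achieves $\alpha\,\opt(f)-\beta$ on every $[0,1]$-valued $f\in\cS$.

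Now let $f\in\cS$ be arbitrary. For each ordered pair $i\ne j$, query a feasible set
$A_{ij}$ that contains $i$ but not $j$. Let $K\le\opt(f)$ be the largest answer. By
submodularity and nonnegativity, both $f(A\cap A')$ and $f(A\cup A')$ are at most
$f(A)+f(A')$. Since $\{i\}=\bigcap_{j\ne i}A_{ij}$, each singleton has value at most
$nK$. Every nonempty set is a union of singletons, and the empty set is an intersection of
two. Hence $f\le n^2K$ everywhere.

If $K=0$, every feasible set is optimal. Otherwise, run the algorithm above on
$f/(n^2K)$. The expected value of its output under $f$ is at least
$\alpha\,\opt(f)-\beta n^2K\ge(\alpha-\epsilon)\,\opt(f)$, and the total number of value
queries is at most $T+n^2$.
\end{proof}

\end{document}
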